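\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\sY}{\mathscr Y}
\newcommand{\sG}{\mathscr G}
\newcommand{\sS}{\mathscr S}
\newcommand{\fA}{\mathsf A}
\newcommand{\fE}{\mathsf E}
\newcommand{\fF}{\mathsf F}
\newcommand{\fG}{\mathsf G}
\newcommand{\fN}{\mathsf N}
\newcommand{\fS}{\mathsf S}
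\newcommand{\fY}{\mathsf Y}
\newcommand{\fZ}{\mathsf Z}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{\bf Stochastic Linear-Quadratic Optimal Control\\ with Degenerate Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider a linear system with additive Brownian noise, bounded deterministic coefficients and a quadratic cost with the standard positivity conditions. A control is admissible whenever it is adapted to the observation that it produces. Sun and Xiong treated this problem when the diffusion matrix of the observation has a bounded inverse. We make no assumption on the rank or the inverse of this matrix. We prove that the admissible controls form a dense subset of the space of controls adapted to one Gaussian filtration. Besides the uncontrolled observation, this filtration contains the whole past of the noise at a deterministic set of \emph{leak times}, which is characterized by an inequality for the adjoint equation. This yields the value, and a necessary and sufficient condition for the existence of an optimal control. If there are no leak times, the usual feedback of the filter is the unique optimal control. Otherwise the value may be smaller than the separation principle predicts and may fail to be attained, even if the diffusion matrix vanishes at only one instant. We identify the leak times for piecewise constant coefficients and for finitely many degeneracy times.

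\medskip
\noindent{\bf Key words.} linear-quadratic control, partial observation, singular filtering, separation principle, Riccati equation.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49N30, 93E11, 93E20, 60G15.

\section{Introduction}

Fix a horizon $T>0$ and a complete probability space $(\Omega,\mathscr F,\mathbb P)$ carrying independent standard Brownian motions $W$ in $\R^d$ and $W'$ in $\R^k$. Write $\mathbb F=\{\mathscr F_t\}$ for their augmented filtration. Let $\cU$ be the Hilbert space of $\R^m$-valued, $\mathbb F$-progressive processes with $\|u\|^2=\E\int_0^T|u|^2dt<\infty$. A control $u\in\cU$ determines a state $X=X^u$ in $\R^n$ and an observation $Y=Y^u$ in $\R^p$ through
\begin{equation}\label{system}
\left\{\begin{aligned}
dX&=(AX+Bu+a)\,dt+C\,dW+D\,dW', & X(0)&=x,\\
dY&=(HX+h)\,dt+K\,dW, & Y(0)&=0,
\end{aligned}\right.
\end{equation}
where the coefficients are deterministic functions of time. Its cost is
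\begin{align*}
J(x;u)=\E\Big\{&\la GX(T),X(T)\ra+2\la g,X(T)\ra\\
&+\int_0^T\big[\la QX,X\ra+2\la SX,u\ra+\la Ru,u\ra+2\la q,X\ra+2\la\rho,u\ra\big]dt\Big\}.
\end{align*}
Let $\mathbb Y^u=\{\sY^u_t\}$ be the filtration generated by $Y^u$. The set of \emph{admissible} controls is
$$\cU_{ad}=\{u\in\cU:\ u\text{ is adapted to }\mathbb Y^u\}.$$

\noindent{\bf Problem (O).} Given $x\in\R^n$, determine $V(x)=\inf_{u\in\cU_{ad}}J(x;u)$, decide whether the infimum is attained, and find the minimizers.

\medskip
The definition of $\cU_{ad}$ is circular, and most treatments avoid the circle by shrinking the class. Wonham \cite{Wonham} uses Lipschitz feedback. Lindquist \cite{Lindquist} and Bensoussan \cite{Bensoussan} require adaptedness to a fixed filtration, such as the filtration $\mathbb Y^0$ of the uncontrolled observation. Georgiou and Lindquist \cite{GL} allow general martingale noise, but require a pathwise well-posed feedback loop, which forces $\mathbb Y^u=\mathbb Y^0$.

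Sun and Xiong \cite{SX} work on the whole of $\cU_{ad}$. Assuming that $K$ is square and has a bounded inverse, they show that the unique optimal control is the full-information feedback applied to the Kalman--Bucy filter, and they compute $V$. Conditionally Gaussian filtering offers another route in that case; see \cite{LS} and \cite[Remark 6]{GL}. Later work treats control-dependent diffusion \cite{SWXX} and $H_2/H_\infty$ criteria \cite{XYM}, again with uniformly nondegenerate observation noise. Singular $K$ is needed to model exact measurements and colored measurement noise. The corresponding filters are classical \cite{BJ,Schumacher}, and colored noise is included in the restricted setting of \cite{Lindquist}. We know of no earlier determination of the value over $\cU_{ad}$ without nondegeneracy.

In this paper the hypothesis on $K$ is removed. The coefficients are only bounded and measurable, and the weights satisfy the same positivity conditions as in \cite{SX}. A new effect then appears. A control can write into the observation the very information on which it is based, and so be admissible without being adapted to $\mathbb Y^0$. We determine exactly how much information can be gained in this way.
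\begin{itemize}
\item The closure of $\cU_{ad}$ is the space of all controls adapted to a Gaussian filtration $\mathbb G$, described by a deterministic set $\Lambda^*$ of leak times (Theorem \ref{thm:closure}).
\item The value is given by the classical formula, except that the filtering Riccati equation restarts from zero at the leak times. There is only one candidate for an optimal control, and we give the condition under which it is admissible (Theorem \ref{thm:value}).
\item If $\Lambda^*$ is empty, the conclusion of \cite{SX} holds and every admissible control generates $\mathbb Y^0$ (Corollary \ref{cor:noleak}). This covers the nondegenerate case and many singular ones.
\item For constant coefficients there is a dichotomy, decided by a finite linear-algebra test. Either there are no leak times, or the value equals the full-information value (Theorem \ref{thm:leakset}).
\end{itemize}
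Example \ref{ex} shows that invertibility of $K(t)$ at every $t>0$ is not enough for the conclusion of \cite{SX}.

Several ideas in the proofs come from elsewhere. An infinite regress of fractional parts underlies Tsirelson's example \cite{Tsirelson}. Cancelling known interference modulo a constant is the precoding of Tomlinson \cite{Tomlinson} and Harashima and Miyakawa \cite{HM}. Signaling through small perturbations of a control is familiar from decentralized control \cite{SA}. Lemma \ref{lem:comp} is an instance of interpolation in nest algebras \cite{Arveson,KMT}. Our contribution is to show that this signaling and Girsanov's transformation are exactly complementary: on a given time interval, one applies when the other does not.

Section \ref{sec:pre} prepares the tools, and Section \ref{sec:main} states the results. Sections \ref{sec:filt}, \ref{sec:opt} and \ref{sec:leak} deal in turn with the observation filtration, the optimal control and the computation of $\Lambda^*$. Section \ref{sec:end} contains some remarks.

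\section{Preliminaries}\label{sec:pre}

Put $\bar W=(W^\top,W'^\top)^\top$, $\bar C=(C,D)$, $\bar K=(K,0)$ and $N=KK^\top$. We keep the labels of \cite{SX} for the hypotheses.
\begin{itemize}
\item[(A1)] $A,B,a,C,D,H,h,K$ are bounded and measurable on $[0,T]$.
\item[(A2)] $N\ge\delta I$ for some $\delta>0$.
\item[(A3)] $Q,S,R,q,\rho$ are deterministic, bounded and measurable, $g\in\R^n$, and $G,Q,R$ are symmetric with $G\ge0$, $R\ge\delta I$ for some $\delta>0$, and $Q-S^\top R^{-1}S\ge0$.
\end{itemize}
Condition (A1) is in force throughout. Condition (A2) is listed only for comparison.

All $\sigma$-fields are completed by the null sets, and controls that agree $dt\otimes d\mathbb P$-a.e.\ are identified. For a filtration $\mathbb H=\{\mathscr H_t\}$, let $\cU(\mathbb H)$ consist of the $u\in\cU$ such that $u(t)$ is $\mathscr H_t$-measurable for a.e.\ $t$. Equivalently, $\int_0^tu\,dr$ is $\mathscr H_t$-measurable for every $t$. This is a closed subspace, and it does not change if $\mathscr H_t$ is replaced by $\mathscr H_{t+}$. We therefore take $\sY_t^u=\sigma(Y^u(r):r\le t)$, which is left-continuous in $t$.

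The \emph{delayed average} of $u$ on a dyadic partition of an interval is zero on the first cell, and on each other cell it is the mean of $u$ over the preceding cell. Delayed averaging is a contraction of $L^2$ and converges strongly to the identity as the mesh tends to zero. Hence adapted step processes are dense in $\cU(\mathbb H)$, and each element of $\cU(\mathbb H)$ has a predictable version. So $\cU_{ad}$ is the class used in \cite{SX}. Applying the Doob--Dynkin lemma to the delayed averages and passing to an a.e.\ convergent subsequence gives a further description: $u\in\cU$ is admissible if and only if $u(t)=\phi(t,Y^u)$ a.e.\ for a Borel map $\phi$ such that $\phi(t,y)$ depends only on $y|_{[0,t]}$.

By linearity,
\begin{equation}\label{linear}
X^u=X^0+z^u,\qquad Y^u=Y^0+\int_0^\cdot Hz^u\,dr,\qquad \dot z^u=Az^u+Bu,\quad z^u(0)=0.
\end{equation}

\subsection*{Completion of squares}

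Under (A3) the Riccati equation
\begin{equation}\label{RicP}
\dot P+PA+A^\top P+Q-(PB+S^\top)R^{-1}(B^\top P+S)=0,\qquad P(T)=G,
\end{equation}
has a unique solution on $[0,T]$, and $P\ge0$ \cite[Chapter 6]{YZ}. Set $\Theta=-R^{-1}(B^\top P+S)$. Let $\varphi$ solve
$$\dot\varphi+(A+B\Theta)^\top\varphi+\Theta^\top\rho+Pa+q=0,\qquad\varphi(T)=g,$$
and put $\theta=-R^{-1}(B^\top\varphi+\rho)$. It\^o's formula for $\la PX,X\ra+2\la\varphi,X\ra$ gives, for every $u\in\cU$,
\begin{equation}\label{squares}
J(x;u)=V_{\rm full}(x)+\E\int_0^T|R^{1/2}(u-\Theta X^u-\theta)|^2dt,
\end{equation}
where the full-information value is
$$V_{\rm full}(x)=\la P(0)x,x\ra+2\la\varphi(0),x\ra+\int_0^T\big[\tr(\bar C^\top P\bar C)+2\la\varphi,a\ra-\la R\theta,\theta\ra\big]dt.$$

\subsection*{Gaussian subspaces}

Let $\fF_t\subset L^2(\Omega)$ be the space of Wiener integrals of deterministic functions against $\bar W$ over $[0,t]$. Orthogonal complements are taken in $\fF_T$, distances are those of $L^2(\Omega)$, and $\vee$ denotes the closed linear span. Orthogonal subspaces of $\fF_T$ are independent. For $\xi\in\fF_T$ and a closed subspace $\fA$, the conditional expectation $\E[\xi\,|\,\sigma(\fA)]$ is the projection of $\xi$ on $\fA$.

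For any family of closed subspaces of $\fF_T$,
\begin{equation}\label{intersection}
\textstyle\bigcap_i\sigma(\fA_i)=\sigma\big(\bigcap_i\fA_i\big).
\end{equation}
Indeed, the chaos decomposition identifies $L^2(\sigma(\fA))$ with the sum of the symmetric tensor powers $\fA^{\odot j}$ \cite[Chapter 4]{Janson}. A symmetric $j$-tensor lies in $\fA^{\odot j}$ exactly when all its contractions with $j-1$ vectors lie in $\fA$, and this property passes to intersections.

Functions on subintervals of $[0,T]$ are extended by zero. Put $\bar X=X^0-\E X^0$. For $\lambda\in L^2(0,t;\R^p)$ put
$$y(\lambda)=\int_0^t\la\lambda,dY^0\ra-\E\int_0^t\la\lambda,dY^0\ra,$$
and let $\fY_t$ be the closure of the set of these variables. Then $\sigma(\fY_t)=\sY_t^0$, and $\fY_t$ does not depend on $x$. Consider the adjoint equation
\begin{equation}\label{adjoint}
-\dot\psi=A^\top\psi+H^\top\lambda.
\end{equation}
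For any solution and any $r\le t$, integration by parts gives
\begin{equation}\label{parts}
\la\psi(t),\bar X(t)\ra+y(\lambda1_{(r,t)})=\la\psi(r),\bar X(r)\ra+\int_r^t\la\bar C^\top\psi+\bar K^\top\lambda,d\bar W\ra.
\end{equation}
Let $\psi_\lambda$ be the solution with $\psi_\lambda(t)=0$, and put $b_\lambda=B^\top\psi_\lambda$. Differentiating $\la\psi_\lambda,z^u\ra$ gives
\begin{equation}\label{effect}
\int_0^t\la\lambda,dY^u\ra=\int_0^t\la\lambda,dY^0\ra+\int_0^t\la b_\lambda,u\ra\,dr.
\end{equation}

\subsection*{Restarted Riccati equations}

For $\eps>0$, let $\Sigma_s^\eps$ solve
\begin{equation}\label{RicS}
\dot\Sigma=A\Sigma+\Sigma A^\top+\bar C\bar C^\top-(\Sigma H^\top+CK^\top)(N+\eps I)^{-1}(H\Sigma+KC^\top)
\end{equation}
on $[s,T]$ with $\Sigma_s^\eps(s)=0$. After time reversal this is an equation of type \eqref{RicP} satisfying (A3), so the solution exists. For $s<t$ define
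$$\fZ_{s,t}=\bigcap_{s<r\le t}(\fF_r\vee\fY_t).$$
The \emph{error covariance} of $X^0(t)$ given a closed subspace $\fA$ is the matrix of the quadratic form $e\mapsto\dist(\la e,\bar X(t)\ra,\fA)^2$.

\begin{lemma}\label{lem:Sigma}
The monotone limits
$$\Sigma_s(t)=\lim_{\eps\downarrow0}\Sigma_s^\eps(t)\quad(s\le t),\qquad\Sigma_{s+}(t)=\lim_{r\downarrow s}\Sigma_r(t)\quad(s<t)$$
exist. They are the error covariances of $X^0(t)$ given $\fF_s\vee\fY_t$ and $\fZ_{s,t}$, respectively.
\end{lemma}

\begin{proof}
Let $\eps\ge0$ be such that $N_\eps=N+\eps I$ has a bounded inverse on $[r,t]$. Let $\Sigma$ solve \eqref{RicS} there, and put $L=(\Sigma H^\top+CK^\top)N_\eps^{-1}$. Differentiating $\la\Sigma\psi,\psi\ra$ along \eqref{adjoint} gives
\begin{multline}\label{dualsq}
\la\Sigma(r)\psi(r),\psi(r)\ra+\int_r^t\big(|\bar C^\top\psi+\bar K^\top\lambda|^2+\eps|\lambda|^2\big)\\
=\la\Sigma(t)\psi(t),\psi(t)\ra+\int_r^t|N_\eps^{1/2}(\lambda+L^\top\psi)|^2.
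\end{multline}
Take $\eps>0$, $r=s$, $\Sigma=\Sigma_s^\eps$ and $\psi(t)=e$. By \eqref{parts},
$$\la\Sigma_s^\eps(t)e,e\ra=\min_{\lambda\in L^2(s,t)}\Big\{\dist\big(\la e,\bar X(t)\ra+y(\lambda),\fF_s\big)^2+\eps\|\lambda\|_{L^2}^2\Big\}.$$
As $\eps\downarrow0$, this decreases to $\dist(\la e,\bar X(t)\ra,\fF_s\vee\fY_t)^2$. The second assertion holds because projections on a decreasing family of subspaces converge strongly to the projection on the intersection.
\end{proof}

Let $\Lambda\subset[0,T)$ and $t\in[0,T]$. Put $\ell=\sup(\Lambda\cap[0,t))$, with $\sup\emptyset=0$, and define
\begin{equation}\label{ELambda}
\big(\fE_t^\Lambda,\Sigma^\Lambda(t)\big)=
\begin{cases}
\big(\fZ_{\ell,t},\ \Sigma_{\ell+}(t)\big)&\text{if }\ell\in\Lambda\cap[0,t),\\
\big(\fF_\ell\vee\fY_t,\ \Sigma_\ell(t)\big)&\text{otherwise.}
\end{cases}
\end{equation}
Thus $\Sigma^\Lambda(t)$ is the error covariance of $X^0(t)$ given $\fE^\Lambda_t$, and $\Sigma^\emptyset=\Sigma_0$. Since $\fF_s\subset\fZ_{s,t}\subset\fF_r\vee\fY_t$ for $s<r\le t$, we also have
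\begin{equation}\label{join}
\fE_t^\Lambda=\fY_t\vee\bigvee_{s\in\Lambda,\ s<t}\fZ_{s,t}.
\end{equation}
In particular, $\fE^\Lambda$ increases and $\Sigma^\Lambda$ decreases when $\Lambda$ grows.

A \emph{chain} is a nondecreasing family $\fE=\{\fE_t\}$ of closed subspaces such that $\fY_t\subset\fE_t\subset\fF_t$, and $\fE_t=\bigvee_{r<t}\fE_r$ for $t>0$. Both $\fY$ and $\fF$ are chains. We write $\cU(\fE)$ for $\cU(\{\sigma(\fE_t)\})$.

\begin{lemma}\label{lem:chain}
$\fE^\Lambda$ is a chain. If $s<t$ and $\Lambda\cap[s,t)=\emptyset$, then $\fE_t^\Lambda=\fE_s^\Lambda\vee\fY_t$.
\end{lemma}

\begin{proof}
By \eqref{join} it suffices to prove that $\fZ_{s,t}=\fZ_{s,t'}\vee\fY_t$ for $s<t'<t$. The inclusion $\supset$ is clear.

Let $\fN$ be the closure of $y(L^2(t',t))$. By \eqref{parts}, its projection on $\fF_{t'}$ has dimension at most $n$. Hence $\fN=\fN_0+\fN_1$, where $\fN_0=\fN\cap\fF_{t'}^\perp$ and $\dim\fN_1\le n$. For $s<r\le t'$ put $\fA_r=\fF_r\vee\fY_{t'}\subset\fF_{t'}$. Then $\fF_r\vee\fY_t=(\fA_r\oplus\fN_0)+\fN_1$, since the right side is closed.

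Let $\xi\in\fZ_{s,t}$. The sets $\{\eta\in\fN_1:\xi-\eta\in\fA_r\oplus\fN_0\}$ are nonempty affine subspaces of a finite-dimensional space, and they decrease as $r\downarrow s$. They therefore have a common point $\eta$, and $\xi-\eta\in\fZ_{s,t'}\oplus\fN_0$.
\end{proof}

\section{Main results}\label{sec:main}

By \eqref{effect}, $b_\lambda$ measures how strongly the control acts on the statistic $\int\la\lambda,dY\ra$. The next definition compares this action after time $r$ with the uncertainty in the statistic that remains at time $r$.

\begin{definition}\label{def:leak}
Let $\Lambda\subset[0,T)$ and $0\le s<t\le T$. The interval $[s,t]$ is \emph{$\Lambda$-masked} if there is $c<\infty$ such that
\begin{equation}\label{mask}
\int_r^t|B^\top\psi|^2\le c^2\Big(\la\Sigma^\Lambda(r)\psi(r),\psi(r)\ra+\int_r^t|\bar C^\top\psi+\bar K^\top\lambda|^2\Big)
\end{equation}
for all $r\in(s,t)$ and $\lambda\in L^2(r,t;\R^p)$, where $\psi$ solves \eqref{adjoint} with $\psi(t)=0$. The set $\Lambda$ is \emph{self-sustaining} if no interval $[s,t]$ with $s\in\Lambda$ is $\Lambda$-masked. The set $\Lambda^*$ of \emph{leak times} is the union of all self-sustaining sets.
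\end{definition}

Because $\Sigma^\Lambda$ decreases with $\Lambda$, the set $\Lambda^*$ is itself self-sustaining. It depends only on $A,B,C,D,H,K$. Put
$$\fG=\fE^{\Lambda^*},\qquad\sG_t=\sigma(\fG_t),\qquad\mathbb G=\{\sG_t\},\qquad\Sigma=\Sigma^{\Lambda^*}.$$

\begin{theorem}\label{thm:closure}
Assume {\rm(A1)}.
\begin{itemize}
\item[\rm(i)] Every $u\in\cU_{ad}$ satisfies $\sY_t^0\subset\sY_t^u\subset\sG_t$ for all $t$.
\item[\rm(ii)] The controls $u\in\cU(\mathbb G)$ with $\mathbb Y^u=\mathbb G$ form a dense $G_\delta$ subset of $\cU(\mathbb G)$.
\end{itemize}
Consequently the closure of $\cU_{ad}$ in $\cU$ is $\cU(\mathbb G)$.
\end{theorem}

Now assume (A3) as well. Let $\hat X^0(t)=\E[X^0(t)\,|\,\sG_t]$. This process is left-continuous in $L^2$, so it has a predictable version. Define
\begin{equation}\label{ustar}
u^*=\Theta(\hat X^0+z^*)+\theta,\qquad\dot z^*=(A+B\Theta)z^*+B(\Theta\hat X^0+\theta),\quad z^*(0)=0.
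\end{equation}
Let $X^*$ and $Y^*$ be the corresponding state and observation. They are jointly Gaussian. Let $\Sigma^*(t)$ be the covariance of $X^*(t)-\E[X^*(t)\,|\,\sY_t^{u^*}]$.

\begin{theorem}\label{thm:value}
Assume {\rm(A1)} and {\rm(A3)}.
\begin{itemize}
\item[\rm(i)] The value of Problem {\rm(O)} is
\begin{equation}\label{value}
V(x)=V_{\rm full}(x)+\int_0^T\tr(\Theta^\top R\,\Theta\,\Sigma)\,dt,
\end{equation}
and every minimizing sequence converges to $u^*$ in $\cU$.
\item[\rm(ii)] An optimal control exists if and only if $\Theta(\Sigma^*-\Sigma)=0$ a.e. In that case it is unique, it equals $u^*$, and
\begin{equation}\label{feedback}
u^*(t)=\Theta(t)\,\E[X^*(t)\,|\,\sY_t^{u^*}]+\theta(t)\quad\text{for a.e. }t.
\end{equation}
\item[\rm(iii)] The infimum $V^0(x)$ over the restricted class $\cU_{ad}\cap\cU(\mathbb Y^0)$ is given by \eqref{value} with $\Sigma_0$ in place of $\Sigma$. Hence $V=V^0$ if and only if $\Theta(\Sigma_0-\Sigma)=0$ a.e.
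\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:noleak}
Assume {\rm(A1)}, {\rm(A3)} and $\Lambda^*=\emptyset$. Then $\mathbb Y^u=\mathbb Y^0$ for every $u\in\cU_{ad}$. Problem {\rm(O)} has a unique optimal control, which satisfies \eqref{feedback}, and \eqref{value} holds with $\Sigma=\Sigma_0$.
\end{corollary}

We next compute $\Lambda^*$ in three situations. For constant coefficients, define
$$\cV_0=\R^n,\qquad\cV_{j+1}=\{z:\ Az+\bar Cw\in\cV_j\text{ and }Hz+\bar Kw=0\text{ for some }w\in\R^{d+k}\}.$$
These subspaces decrease and are stationary from $j=n$ on. Their limit $\cV=\cV_n$ is the weakly unobservable subspace of geometric control theory \cite[Chapter 7]{TSH}. The relevant condition is
\begin{equation}\label{geom}
\im B\subset\cV+\bar C\ker\bar K.
\end{equation}
It is the classical condition for decoupling a measured disturbance from the output, with the control in the role of the disturbance and the noise in the role of the control.

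\begin{theorem}\label{thm:leakset}
Assume {\rm(A1)}.
\begin{itemize}
\item[\rm(i)] If $H=K\Gamma$ for some $\Gamma\in L^2(0,T;\R^{d\times n})$, then $\Lambda^*=\emptyset$.
\item[\rm(ii)] Let $A,B,C,D,H,K$ be constant on each interval $[t_i,t_{i+1})$ of a finite partition of $[0,T)$. Then $\Lambda^*$ is the union of those intervals on which \eqref{geom} fails. In particular, for constant coefficients, $\Lambda^*=\emptyset$ if \eqref{geom} holds, and $\mathbb G=\mathbb F$ if it fails.
\item[\rm(iii)] Let $\mathcal D$ be a finite set such that $N^{-1}$ exists and is bounded on each compact subset of $[0,T]\setminus\mathcal D$. Then $\Lambda^*\subset\mathcal D$. A point $s\in\mathcal D\cap[0,T)$ is not a leak time if and only if there are $t\in(s,T]$ with $(s,t]\cap\mathcal D=\emptyset$ and $c<\infty$ such that
\begin{equation}\label{volterra}
\int_r^t|N^{-1/2}Hz|^2\le c^2\int_r^t|v|^2\qquad\text{for all }r\in(s,t),\ v\in L^2(r,t;\R^m),
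\end{equation}
where $\dot z=[A-(\Sigma_{s+}H^\top+CK^\top)N^{-1}H]z+Bv$ and $z(r)=0$.
\end{itemize}
\end{theorem}

Under (A2), part (i) applies with $\Gamma=K^\top N^{-1}H$. The conditional mean in \eqref{feedback} is then the Kalman--Bucy filter, and Corollary \ref{cor:noleak} recovers the main theorem of \cite{SX}. It also shows that in this case the requirement $u\in\cU(\mathbb Y^0)$ excludes no admissible control.

At the other extreme, let the coefficients be constant and let \eqref{geom} fail. This happens, for example, if $K=0$, $H\bar C=0$ and $HB\ne0$. Then $V=V_{\rm full}$ under (A3), however little the uncontrolled observation reveals. An optimal control exists exactly when $\Theta\Sigma^*=0$ a.e., and here $\Sigma^*$ is the matrix $\Sigma_0$ computed with $A+B\Theta$ in place of $A$.

\begin{example}\label{ex}
For $\alpha>0$ consider the scalar problem
$$dX=u\,dt+dW,\qquad dY=-X\,dt+t^\alpha\,dW,\qquad J=\E\Big[X(T)^2+\int_0^Tu^2dt\Big].$$
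If $\alpha<1$, then $\Lambda^*=\emptyset$ and Corollary \ref{cor:noleak} applies. If $\alpha\ge1$, then $\Lambda^*=\{0\}$, $V=V_{\rm full}<V^0$, and there is no optimal control. For $\alpha=1$,
$$V(0)=\log(1+T),\qquad V^0(0)=T.$$
These claims are proved in Section \ref{sec:leak}. For $\alpha=1$ and $x=0$, the process $\int_0^\cdot t^{-1}dY^0$ is the noncanonical Brownian motion $W-\int_0^\cdot t^{-1}W\,dt$ studied by Jeulin and Yor \cite{JY}.
\end{example}

\section{The observation filtration}\label{sec:filt}

This section proves Theorem \ref{thm:closure}. For a chain $\fE$ and $s<t$, let $\gamma_\fE(s,t)$ be the least finite $c \ge 0$ such that
\begin{equation}\label{gamma}
\|b_\lambda\|_{L^2(r,t)}\le c\,\dist(y(\lambda),\fE_r)\qquad\text{for all }r\in(s,t),\ \lambda\in L^2(0,t;\R^p).
\end{equation}
If there is none, put $\gamma_\fE(s,t)=\infty$. We use three elementary properties.
\begin{itemize}
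\item The number $\gamma_\fE(s,t)$ is nondecreasing in the chain and in the interval. For the interval, extend $\lambda$ by zero.
\item If \eqref{gamma} holds, it also holds for $r=s$. Use $\fE_s\subset\fE_r$ and let $r\downarrow s$.
\item The interval $[s,t]$ is $\Lambda$-masked if and only if $\gamma_{\fE^\Lambda}(s,t)<\infty$. Indeed, $y(\lambda1_{(0,r)})\in\fE_r^\Lambda$, so by \eqref{parts} the bracket in \eqref{mask} equals $\dist(y(\lambda),\fE_r^\Lambda)^2$.
\end{itemize}
Call a chain $\fE$ \emph{sustainable} if, for all $s<t$,
$$\gamma_\fE(s,t)<\infty\quad\Longrightarrow\quad\fE_t=\fE_s\vee\fY_t.$$
The chain $\fY$ is trivially sustainable.

\begin{lemma}\label{lem:largest}
The chain $\fG$ is sustainable and contains every sustainable chain.
\end{lemma}

\begin{proof}
If $\gamma_\fG(s,t)<\infty$, then $[s',t]$ is $\Lambda^*$-masked for every $s'\in[s,t)$. Thus $\Lambda^*\cap[s,t)=\emptyset$, and Lemma \ref{lem:chain} gives $\fG_t=\fG_s\vee\fY_t$.

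Let $\fE$ be sustainable, and put
$$\Lambda=\{s\in[0,T):\ \gamma_\fE(s,t)=\infty\text{ for all }t\in(s,T]\}.$$
We claim that $\fE_t=\fE_s\vee\fY_t$ whenever $s\le t$ and $\Lambda\cap[s,t)=\emptyset$. By left-continuity there is a largest $r\in[s,t]$ with $\fE_r=\fE_s\vee\fY_r$. If $r<t$, then $r\notin\Lambda$, so $\gamma_\fE(r,r')<\infty$ for some $r'\in(r,t]$. This gives $\fE_{r'}=\fE_s\vee\fY_{r'}$, a contradiction.

Fix $t$ and let $\ell$ be as in \eqref{ELambda}. If $\ell\in\Lambda\cap[0,t)$, the claim gives $\fE_t\subset\fF_r\vee\fY_t$ for all $r\in(\ell,t]$. Otherwise it gives $\fE_t\subset\fF_\ell\vee\fY_t$. In both cases $\fE_t\subset\fE_t^\Lambda$. Hence $\gamma_{\fE^\Lambda}\ge\gamma_\fE$, so $\Lambda$ is self-sustaining and $\fE\subset\fE^\Lambda\subset\fG$.
\end{proof}

\subsection{When the noise masks the control}

We use Parrott's completion theorem \cite{Parrott} in the following form. Let $\mathcal H_0$ be a closed subspace of a Hilbert space $\mathcal H$, and let $\chi$ be an orthogonal projection in a Hilbert space $\mathcal K$. Suppose that $\cT':\mathcal H_0\to\mathcal K$ and $\cT'':\mathcal H\to\chi\mathcal K$ have norm at most $c$, and that $\chi\cT'=\cT''|_{\mathcal H_0}$. Then there is $\cT:\mathcal H\to\mathcal K$ of norm at most $c$ with $\cT|_{\mathcal H_0}=\cT'$ and $\chi\cT=\cT''$. The real case follows from the complex case by taking real parts.

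\begin{lemma}\label{lem:comp}
Let $\fE$ be a chain with $c=\gamma_\fE(s,t)<\infty$. There is a linear map $M:L^2(s,t;\R^m)\to\fF_T$ of norm at most $c$ such that
\begin{itemize}
\item[\rm(a)] $\E[y(\lambda)\,Mv]=\int_s^t\la b_\lambda,v\ra$ for all $v$ and all $\lambda\in L^2(0,t;\R^p)$;
\item[\rm(b)] $Mv\perp\fE_r$ whenever $r\in[s,t)$ and $v=0$ on $(s,r)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi_r$ be the projection on $\fE_r^\perp$, and let $\chi_r$ be multiplication by $1_{(r,t)}$. Fix a partition $s=r_0<\dots<r_l=t$. Starting from $\cT_l=0$, we construct operators $\cT_i:\fE_{r_i}^\perp\to L^2(r_i,t;\R^m)$ of norm at most $c$ with
$$\cT_i\Pi_{r_i}y(\lambda)=\chi_{r_i}b_\lambda,\qquad\chi_{r_{i+1}}\cT_i=\cT_{i+1}\Pi_{r_{i+1}}.$$
By \eqref{gamma}, the first relation defines an operator of norm at most $c$ on the closure of $\{\Pi_{r_i}y(\lambda)\}$. It is compatible with the second, because $\cT_{i+1}$ satisfies the first relation. Parrott's theorem then provides $\cT_i$.

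The operator $\cT=\cT_0\Pi_s$ satisfies $\cT y(\lambda)=\chi_sb_\lambda$ and $\chi_{r_i}\cT=\cT_i\Pi_{r_i}$. In particular $\chi_{r_i}\cT$ vanishes on $\fE_{r_i}$. Take a weak operator limit point along the dyadic partitions, and call it $\cT$ again. Then $\chi_{r'}\cT$ vanishes on $\fE_r$ for every dyadic point $r'\ge r$. Letting $r'\downarrow r$ shows that $\chi_r\cT$ vanishes on $\fE_r$. The adjoint $M=\cT^*$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:girsanov}
Let $\fE$ be a chain with $c=\gamma_\fE(s,t)<\infty$, and let $u\in\cU_{ad}\cap\cU(\fE)$. Then $\sY_t^u\subset\sigma(\fS)$, where $\fS=\fE_s\vee\fY_t$.
\end{lemma}

\begin{proof}
In Steps 1 and 2 we assume that $\int_0^T|u|^2\le\beta$ a.s.\ for a constant $\beta$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of the Hilbert space $\fF_T$. With $M$ from Lemma \ref{lem:comp}, put $f(\omega)=M(u(\cdot,\omega)|_{(s,t)})$. This is a random element of $\fF_T$ with $|f|^2\le c^2\beta$. For $\xi\in\fF_T$ define the random variable
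$$\tilde\xi(\omega)=\xi(\omega)+(\xi,f(\omega)).$$

\emph{Step 1: change of measure.} Let $u_j$ be the delayed average of $u$ on the $j$th dyadic partition $s=r_0<\dots<r_l=t$. Write $u_j=\sum_{i,\iota}\alpha_{i\iota}v_{i\iota}$, where $v_{i\iota}$ is the $\iota$th unit vector of $\R^m$ times $1_{(r_i,r_{i+1}]}$. The coefficient $\alpha_{i\iota}$ is bounded, and it is measurable with respect to both $\sigma(\fE_{r_i})$ and $\sY^u_t$. Put $f_j(\omega)=M(u_j(\cdot,\omega))$ and
$$I_j(\omega)=\sum_{i,\iota}\alpha_{i\iota}(\omega)\,(Mv_{i\iota})(\omega).$$
Then $|f_j|^2\le c^2\beta$, and $f_j\to f$ a.s.

Split $\fF_T$ orthogonally into $\fE_s$, the spaces $\mathsf D_i=\fE_{r_{i+1}}\ominus\fE_{r_i}$ for $i<l-1$, and $\mathsf D_{l-1}=\fE_{r_{l-1}}^\perp$. By (b), $f_j$ has no component in $\fE_s$, and its component $f_{j,i}$ in $\mathsf D_i$ is $\sigma(\fE_{r_i})$-measurable. Splitting each $Mv_{i\iota}$ in the same way gives $I_j=\sum_iI_{j,i}$. Let $\xi\in\fF_T$ have component $\xi_i$ in $\mathsf D_i$. Given $\sigma(\fE_{r_i})$, the pair $(I_{j,i},\xi_i)$ is centered Gaussian, with variances $|f_{j,i}|^2$ and $|\xi_i|^2$ and covariance $(\xi_i,f_{j,i})$. For $i<l-1$ this pair is $\sigma(\fE_{r_{i+1}})$-measurable. Conditioning successively, we obtain for real $\vartheta$
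\begin{equation}\label{discreteG}
\E\exp\Big\{-\vartheta I_j-\tfrac{\vartheta^2}2|f_j|^2+\mathrm i\big[\xi+\vartheta(\xi,f_j)\big]\Big\}=e^{-|\xi|^2/2}.
\end{equation}
The same decomposition, applied to $u_j-u_{j'}$ on the finer partition, gives $\E|I_j-I_{j'}|^2=\E|f_j-f_{j'}|^2$. Hence $I_j$ converges in $L^2$ to some $I$.

By \eqref{discreteG} with $\vartheta=2$ and $\xi=0$, the variables $Z_j=\exp(-I_j-|f_j|^2/2)$ are bounded in $L^2$. So they converge in $L^1$ to $Z=\exp(-I-|f|^2/2)$, and $d\mathbb Q=Z\,d\mathbb P$ defines an equivalent probability. Let $j\to\infty$ in \eqref{discreteG} with $\vartheta=1$. Since $\xi\mapsto\tilde\xi$ is linear, it follows that under $\mathbb Q$ the family $\{\tilde\xi\}$ is centered Gaussian with covariance $(\xi,\xi')$.

\emph{Step 2: independence.} Let $\sS=\sigma(\tilde\xi:\xi\in\fS)$. By (b), $\tilde\xi=\xi$ for $\xi\in\fE_s$. By (a) and \eqref{effect}, $\widetilde{y(\lambda)}$ differs from $\int_0^t\la\lambda,dY^u\ra$ by a $\sigma(\fE_s)$-measurable variable. Therefore
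$$\sS=\sigma(\fE_s)\vee\sY_t^u.$$
As $u$ is admissible, $f$, $f_j$ and the $\alpha_{i\iota}$ are $\sS$-measurable. In particular $\sigma(\fS)\subset\sS$.

Let $\{\zeta_i\}$ be an orthonormal basis of $\fS^\perp$. Under $\mathbb Q$ the $\tilde\zeta_i$ are independent standard normal variables, independent of $\sS$. For a bounded $\sS$-measurable random element $f'$ of $\fF_T$, put $\tilde I(f')=\sum_i(\zeta_i,f')\tilde\zeta_i$. Then $\E_{\mathbb Q}|\tilde I(f')|^2\le\E_{\mathbb Q}|f'|^2$.

For a fixed $\xi\in\fF_T$, the variable $\xi-\tilde I(\xi)$ is $\sS$-measurable. Applying this to each $Mv_{i\iota}$ shows that $I_j-\tilde I(f_j)$ is $\sS$-measurable. So is its limit in probability, $I-\tilde I(f)$. Consequently
$$\frac{d\mathbb P}{d\mathbb Q}=Z'\exp\Big\{\sum_i(\zeta_i,f)\tilde\zeta_i-\frac12\sum_i(\zeta_i,f)^2\Big\}$$
with $Z'$ positive and $\sS$-measurable. By Bayes' formula, under $\mathbb P$ and given $\sS$, the $\tilde\zeta_i$ are independent normal variables with means $(\zeta_i,f)$ and unit variance. Hence the variables $\zeta_i=\tilde\zeta_i-(\zeta_i,f)$ are jointly independent of $\sS$ under $\mathbb P$.

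Now $\sigma(\fS)\subset\sS\subset\mathscr F_T=\sigma(\fS)\vee\sigma(\fS^\perp)$. For $\mathcal O\in\sS$, the independence just proved gives
$$1_{\mathcal O}=\mathbb P\big(\mathcal O\,|\,\sigma(\fS)\vee\sigma(\fS^\perp)\big)=\mathbb P\big(\mathcal O\,|\,\sigma(\fS)\big).$$
Thus $\sS=\sigma(\fS)$, which proves the lemma for bounded energy.

\emph{Step 3: localization.} In general, write $u(r)=\phi(r,Y^u)$ as in Section \ref{sec:pre}. Put $\tau=\inf\{r:\int_0^r|u|^2\ge\beta\}$ and $u^\beta=u1_{[0,\tau)}\in\cU(\fE)$. The processes $Y^{u^\beta}$ and $Y^u$ agree up to time $\tau$. Hence $u^\beta(r)=\phi^\beta(r,Y^{u^\beta})$ a.e., where
$$\phi^\beta(r,y)=\phi(r,y)\,1\Big\{\int_0^r|\phi(r',y)|^2dr'<\beta\Big\}.$$
So $u^\beta$ is admissible. By Steps 1 and 2, $Y^{u^\beta}|_{[0,t]}$ is $\sigma(\fS)$-measurable. Almost surely $Y^{u^\beta}=Y^u$ for all large integers $\beta$, and the lemma follows.
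\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:closure}(i)]
Let $u\in\cU_{ad}$. By \eqref{linear}, $\sY_t^0\subset\sY_t^u$. By \eqref{intersection}, there is a smallest closed subspace $\fE_t\subset\fF_T$ with $\sY_t^u\subset\sigma(\fE_t)$. These spaces are nondecreasing and satisfy $\fY_t\subset\fE_t\subset\fF_t$. They are left-continuous by minimality, because $\mathbb Y^u$ is. Thus $\fE$ is a chain, and $u\in\cU(\fE)$.

If $\gamma_\fE(s,t)<\infty$, then Lemma \ref{lem:girsanov} and minimality give $\fE_t=\fE_s\vee\fY_t$. So $\fE$ is sustainable, and $\fE\subset\fG$ by Lemma \ref{lem:largest}.
\end{proof}

\subsection{When the noise does not mask the control}

In this subsection $\fE$ is any sustainable chain.

\begin{lemma}\label{lem:channel}
Let $\gamma_\fE(s,t)=\infty$, $\xi_1,\dots,\xi_j\in\fE_t$ and $\eps,\beta>0$. There are $r\in(s,t)$ and $\lambda,\mu_1,\dots,\mu_j\in L^2(0,t;\R^p)$ such that
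$$\dist(y(\mu_i)-\xi_i,\fE_r)<\eps\quad(i\le j),\qquad\dist(y(\lambda),\fE_r)<\eps,\qquad\|b_\lambda\|_{L^2(r,t)}=\beta.$$
\end{lemma}

\begin{proof}
The function $\kappa(r)=\max_i\dist(\xi_i,\fE_r\vee\fY_t)$ is nonincreasing and left-continuous, and $\kappa(t)=0$. So $\{r\in(s,t):\kappa(r)<\eps\}=(\ell,t)$ for some $\ell\in[s,t)$, and $\kappa(\ell)\ge\eps$ if $\ell>s$.

If $\gamma_\fE(\ell,t)$ were finite, we would have $\ell>s$ and, by sustainability, $\kappa(\ell)=0$. This is impossible. Hence there are $r\in(\ell,t)$ and $\lambda$ with $\|b_\lambda\|_{L^2(r,t)}>(\beta/\eps)\dist(y(\lambda),\fE_r)$. Rescale $\lambda$, and choose the $\mu_i$ using $\kappa(r)<\eps$.
\end{proof}

The next lemma shows that a pulse of small energy can transmit $\fE_t$ approximately.

\begin{lemma}\label{lem:pulse}
Let $\gamma_\fE(s,t)=\infty$. Let $u\in\cU(\fE)$ be equal on $(s,t]$ to a $\sigma(\fE_s)$-measurable random vector. There are $v_j\in\cU(\fE)$ with $\|v_j\|\to0$ such that every $\xi\in\fE_t$ is the limit in probability of a sequence whose $j$th term is $\sY_t^{u+v_j}$-measurable.
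\end{lemma}

\begin{proof}
Let $\{\xi_i\}$ be dense in $\fE_t$, and fix an integer $j\ge1$. By Kronecker's theorem there are $\alpha\in\R^j$ and an integer $l$ such that every point of the torus $\R^j/j\mathbb Z^j$ is within $1/j$, in the maximum norm, of one of $\alpha,2\alpha,\dots,l\alpha$.

Apply Lemma \ref{lem:channel} to $\xi_1,\dots,\xi_j$ with $\eps=1/j$ and $\beta=j^2l$. Put $v^\circ=j\beta^{-2}b_\lambda1_{(r,t)}$. Then
$$\int_0^t\la b_\lambda,v^\circ\ra=j,\qquad\|v^\circ\|_{L^2}=\frac1{jl}.$$
Choose $c_i\in[0,1)$ so that $\lambda_i=\mu_i+c_i\lambda$ satisfies $\int_0^t\la b_{\lambda_i},v^\circ\ra\equiv\alpha_i\pmod j$. The control $u$ on $[0,t]$ is $\sigma(\fE_s)$-measurable. So \eqref{effect} gives
$$\int_0^t\la\lambda_i,dY^u\ra=\xi_i+\eta_i+e_i\qquad(i\le j),$$
where $\eta_i$ is $\sigma(\fE_r)$-measurable and $\|e_i\|_{L^2(\Omega)}\le2/j$.

Let $\nu$ be the least integer in $\{1,\dots,l\}$ for which $(\eta_1,\dots,\eta_j)+\nu\alpha$ is within $1/j$ of $j\mathbb Z^j$. It is $\sigma(\fE_r)$-measurable. Thus $v_j=\nu v^\circ$ belongs to $\cU(\fE)$, and $\|v_j\|\le1/j$. By \eqref{effect} again,
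$$\int_0^t\la\lambda_i,dY^{u+v_j}\ra\equiv\xi_i+e_i'\pmod j,\qquad\|e_i'\|_{L^2(\Omega)}\le3/j.$$
The representative of the left side in $[-j/2,j/2)$ is $\sY_t^{u+v_j}$-measurable. It equals $\xi_i+e_i'$ whenever $|\xi_i+e_i'|<j/2$. For fixed $i$ it therefore converges to $\xi_i$ in probability as $j\to\infty$. The assertion for general $\xi$ follows by density.
\end{proof}

The control $u+v_j$ need not be admissible, because $\nu$ may not be observable at time $r$. Baire's theorem takes care of the resulting infinite regress.

\begin{proposition}\label{prop:baire}
For every sustainable chain $\fE$, the set
$$\{u\in\cU(\fE):\ \sY_t^u=\sigma(\fE_t)\text{ for all }t\}$$
is a dense $G_\delta$ subset of $\cU(\fE)$. Its elements are admissible.
\end{proposition}

\begin{proof}
Fix $t\in(0,T]$ and $\xi\in\fE_t$. For $u\in\cU(\fE)$ put
$$\Delta(u)=\inf_\Phi\E\big[1\wedge|\xi-\Phi(Y^u|_{[0,t]})|\big],$$
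where $\Phi$ runs over the bounded continuous functions on $C([0,t];\R^p)$. This is the distance in probability from $\xi$ to the $\sY_t^u$-measurable variables. By \eqref{linear}, $\Delta$ is an infimum of continuous functions of $u$. So $\{\Delta<\eps\}$ is open for every $\eps>0$. We show that it is dense.

Let $u\in\cU(\fE)$ be a step process. Choose $0=t_0<\dots<t_l=t$ so that on each $(t_i,t_{i+1}]$ the control equals a $\sigma(\fE_{t_i})$-measurable vector. Let $i_0$ be the largest $i\ge1$ with $\gamma_\fE(t_{i-1},t_i)=\infty$, and take the $v_j$ of Lemma \ref{lem:pulse} for this interval. If there is no such index, put $i_0=0$ and $v_j=0$.

Consider the limits in probability of sequences whose $j$th term is $\sY_t^{u+v_j}$-measurable. This class is closed under continuous functions of finitely many variables and under convergence in probability. It therefore contains every variable that is measurable with respect to the $\sigma$-field $\mathscr K$ it generates. We have $\sY_t^u\subset\mathscr K$, because $Y^{u+v_j}\to Y^u$. We also have $\sigma(\fE_{t_{i_0}})\subset\mathscr K$, by Lemma \ref{lem:pulse}, or because $\fE_0=\{0\}$ if $i_0=0$.

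Suppose that $\sigma(\fE_{t_i})\subset\mathscr K$ for some $i$ with $i_0\le i<l$. Then $u$ on $[0,t_{i+1}]$ is $\mathscr K$-measurable. By \eqref{linear}, so is $Y^0$ on that interval. Since $\gamma_\fE(t_i,t_{i+1})<\infty$, we have $\fE_{t_{i+1}}=\fE_{t_i}\vee\fY_{t_{i+1}}$. Hence $\sigma(\fE_{t_{i+1}})\subset\mathscr K$. By induction $\xi$ is $\mathscr K$-measurable, that is, $\Delta(u+v_j)\to0$. As step processes are dense, $\{\Delta<\eps\}$ is dense.

Intersect these open dense sets over rational $\eps>0$, rational $t\in(0,T]$, and $\xi$ in a countable dense subset of $\fE_t$. By Baire's theorem the result is a dense $G_\delta$. It consists of the $u$ with $\sigma(\fE_t)\subset\sY_t^u$ for all rational $t$, and hence for all $t$ by left-continuity. The reverse inclusion holds for every $u\in\cU(\fE)$, by \eqref{linear}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:closure}(ii)]
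Apply Proposition \ref{prop:baire} to $\fG$, which is sustainable by Lemma \ref{lem:largest}. Since $\cU_{ad}\subset\cU(\mathbb G)$ by part (i), the last assertion of the theorem follows as well.
\end{proof}

\section{The optimal control}\label{sec:opt}

\begin{proof}[\bf Proof of Theorem \ref{thm:value}]
Let $u\in\cU(\mathbb G)$. Then $z^u$ is $\mathbb G$-adapted, so $\E[X^u(t)\,|\,\sG_t]=\hat X^0(t)+z^u(t)$. The estimation error is $X^0(t)-\hat X^0(t)$, which has covariance $\Sigma(t)$. Orthogonal decomposition in \eqref{squares}, as in \cite{SX}, gives
\begin{equation}\label{decomp}
J(x;u)=V_{\rm full}(x)+\int_0^T\tr(\Theta^\top R\,\Theta\,\Sigma)\,dt+\E\int_0^T\big|R^{1/2}\big(u-\Theta(\hat X^0+z^u)-\theta\big)\big|^2dt.
\end{equation}
By \eqref{ustar}, $u^*\in\cU(\mathbb G)$ and $z^{u^*}=z^*$. The last term of \eqref{decomp} therefore equals $\|R^{1/2}(v-\Theta z^v)\|^2$ with $v=u-u^*$. The map $v\mapsto v-\Theta z^v$ is bounded, and it has a bounded inverse, obtained by solving a linear ODE. So the last term lies between two positive multiples of $\|u-u^*\|^2$. Since $\cU_{ad}$ is a dense subset of $\cU(\mathbb G)$, part (i) follows. It also follows that $u^*$ is the only possible optimal control, and that it is optimal exactly when it is admissible.

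We have $u^*(t)=\Theta\,\E[X^*(t)\,|\,\sG_t]+\theta$ and $\sY_t^{u^*}\subset\sG_t$. Thus $u^*(t)$ is $\sY_t^{u^*}$-measurable if and only if $\Theta(t)$ annihilates the random vector
$$\E[X^*(t)\,|\,\sG_t]-\E[X^*(t)\,|\,\sY_t^{u^*}].$$
This vector is centered and has covariance $\Sigma^*(t)-\Sigma(t)$. This proves (ii).

By Proposition \ref{prop:baire} with $\fE=\fY$, the set $\cU_{ad}\cap\cU(\mathbb Y^0)$ is dense in $\cU(\mathbb Y^0)$. Repeating the proof of (i) with $\fY$ in place of $\fG$ gives the formula for $V^0$. The last claim of (iii) follows because $\Sigma_0\ge\Sigma$ and $R>0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:noleak}]
Here $\fG=\fY$. In view of Theorems \ref{thm:closure} and \ref{thm:value}, we only have to show that $u^*$ is admissible.

For each $s<T$ there is $t'>s$ with $\gamma_\fY(s,t')<\infty$. Otherwise $\{s\}$ would be self-sustaining, since $\fY\subset\fE^{\{s\}}$. Put $\bar u=u^*-\E u^*$. By \eqref{ustar}, the components of $\bar u(r)$ lie in $\fY_r$. Let $\fY_t^*$ be the closed span of the centered components of $Y^*(r)$, $r\le t$. By \eqref{effect}, it is the closure of the set of variables
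$$y(\lambda)+\int_0^t\la b_\lambda,\bar u\ra\,dr,\qquad\lambda\in L^2(0,t;\R^p).$$
In particular $\fY_t^*\subset\fY_t$.

Fix $t$. By left-continuity there is a largest $s\le t$ with $\fY_s^*=\fY_s$. Suppose that $s<t$. Choose $t'\in(s,t]$ so close to $s$ that $\vartheta=\gamma_\fY(s,t')\,\|\bar u1_{(s,t')}\|<1$. For $\lambda\in L^2(0,t')$ we have $\int_0^s\la b_\lambda,\bar u\ra\in\fY_s\subset\fY_{t'}^*$. Hence, by \eqref{gamma} with $r=s$,
$$\dist(y(\lambda),\fY_{t'}^*)\le\Big\|\int_s^{t'}\la b_\lambda,\bar u\ra\Big\|_{L^2(\Omega)}\le\vartheta\,\|y(\lambda)\|_{L^2(\Omega)}.$$
By density, $\dist(\xi,\fY_{t'}^*)\le\vartheta\|\xi\|_{L^2(\Omega)}$ for all $\xi\in\fY_{t'}$. This forces $\fY_{t'}^*=\fY_{t'}$, a contradiction. Therefore $\mathbb Y^{u^*}=\mathbb Y^0$, and $u^*$ is admissible.
\end{proof}

\section{The leak times}\label{sec:leak}

We use the deterministic system
\begin{equation}\label{det}
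\dot z=Az+Bv+\bar Cw,\qquad z(r)=0.
\end{equation}
For $\lambda\in L^2(0,t;\R^p)$, differentiating $\la\psi_\lambda,z\ra$ gives
\begin{equation}\label{duality}
\int_r^t\la\lambda,Hz+\bar Kw\ra=\int_r^t\la b_\lambda,v\ra+\int_r^t\la\bar C^\top\psi_\lambda+\bar K^\top\lambda,w\ra.
\end{equation}

\begin{lemma}\label{lem:cancel}
Suppose there is $c<\infty$ with the following property. For every $r\in(s,t)$ and $v\in L^2(r,t;\R^m)$, there is $w$ with $\|w\|_{L^2}\le c\|v\|_{L^2}$ such that the solution of \eqref{det} satisfies $Hz+\bar Kw=0$ on $(r,t)$. Then $\Lambda^*\cap[s,t)=\emptyset$.
\end{lemma}

\begin{proof}
Take $v=b_\lambda$ in \eqref{duality}. This gives $\|b_\lambda\|_{L^2(r,t)}\le c\,\|\bar C^\top\psi_\lambda+\bar K^\top\lambda\|_{L^2(r,t)}$. Thus $[s',t]$ is $\Lambda^*$-masked for every $s'\in[s,t)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:leakset}]
(i) Let $\dot z=(A-C\Gamma)z+Bv$ with $z(r)=0$, and let $w$ have components $-\Gamma z\in\R^d$ and $0\in\R^k$. Then \eqref{det} holds and $Hz+\bar Kw=0$. By Gronwall's inequality, $\sup|z|\le c\|v\|_{L^2}$ uniformly in $r$. Since $\Gamma\in L^2$, Lemma \ref{lem:cancel} applies.

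\smallskip
(ii) Consider one interval $[t_i,t_{i+1})$. As $\cV_{n+1}=\cV_n$, there is a matrix $F_1$ with $(A+\bar CF_1)\cV\subset\cV$ and $(H+\bar KF_1)\cV=\{0\}$.

Suppose that \eqref{geom} holds. Choose $F_2$ with $\bar KF_2=0$ and $\im(B+\bar CF_2)\subset\cV$. The feedback $w=F_1z+F_2v$ keeps the solution of \eqref{det} in $\cV$ and gives $Hz+\bar Kw=0$. By Lemma \ref{lem:cancel}, the interval contains no leak time.

Conversely, suppose that $\gamma_\fF(s,t)<\infty$ for some $t_i\le s<t\le t_{i+1}$. We deduce \eqref{geom}. Take $M$ from Lemma \ref{lem:comp} for the chain $\fF$. For $v\in L^2(s,t;\R^m)$ write $Mv=-\int_0^T\la w,d\bar W\ra$. By (b), $w$ vanishes on $(0,s)$, and $w|_{(s,r)}$ depends only on $v|_{(s,r)}$. Let $z$ solve \eqref{det} from time $s$. By (a), \eqref{parts} and \eqref{duality}, we have $Hz+\bar Kw=0$ a.e.\ on $(s,t)$.

Fix $e\in\R^m$. Let $(z,w)$ correspond to $v\equiv e$, and let $(z_r,w_r)$ correspond to $v=e1_{(s,r)}$, where $s<r<t$. Then $z_r(r)=z(r)$. On $[r,t]$ we have $\dot z_r=Az_r+\bar Cw_r$ and $Hz_r+\bar Kw_r=0$. If $z_r$ takes values in $\cV_j$ on $[r,t]$, then so does $\dot z_r$ a.e. Hence $z_r$ takes values in $\cV_{j+1}$ a.e., and everywhere by continuity. By induction, $z(r)\in\cV$ for every $r\in(s,t)$. Therefore, at almost every time in $(s,t)$,
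$$Be+\bar C(w-F_1z)=\dot z-(A+\bar CF_1)z\in\cV,\qquad\bar K(w-F_1z)=\bar Kw+Hz=0.$$
This proves \eqref{geom}.

Let $\Lambda$ be the union of the intervals on which \eqref{geom} fails. We have shown that $\Lambda^*\subset\Lambda$. If $[t_i,t_{i+1})\subset\Lambda$, then $\fE_r^\Lambda=\fF_r$ for $r\in(t_i,t_{i+1}]$. So $\gamma_{\fE^\Lambda}(s,t)=\gamma_\fF(s,t)=\infty$ whenever $t_i\le s<t\le t_{i+1}$. Hence $\Lambda$ is self-sustaining, and $\Lambda^*=\Lambda$.

\smallskip
(iii) The proof of (i), with $\Gamma=K^\top N^{-1}H$ on a compact interval disjoint from $\mathcal D$, shows that $\Lambda^*\subset\mathcal D$. Let $s\in\mathcal D$ and $s<t\le T$, with $(s,t]\cap\mathcal D=\emptyset$. If $s\in\Lambda\subset\mathcal D$, then $\Sigma^\Lambda=\Sigma_{s+}$ on $(s,t]$.

By the proof of Lemma \ref{lem:Sigma}, all the matrices $\Sigma_r^\eps$ are bounded by the covariance of $X^0$. Let $\eps\downarrow0$ and then $r\downarrow s$ in the integral form of \eqref{RicS}. Dominated convergence shows that $\Sigma_{s+}$ solves \eqref{RicS} with $\eps=0$ on $(s,t]$.

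Put $L=(\Sigma_{s+}H^\top+CK^\top)N^{-1}$ and $\nu=N^{1/2}(\lambda+L^\top\psi)$. By \eqref{dualsq}, the bracket in \eqref{mask} equals $\int_r^t|\nu|^2$. The adjoint equation becomes
$$-\dot\psi=(A-LH)^\top\psi+H^\top N^{-1/2}\nu,\qquad\psi(t)=0.$$
The map $\lambda\mapsto\nu$ is thus a bijection of $L^2(r,t;\R^p)$. Moreover, $\nu\mapsto B^\top\psi$ is the adjoint of the operator $v\mapsto N^{-1/2}Hz$ in \eqref{volterra}. So $[s,t]$ is $\Lambda$-masked if and only if \eqref{volterra} holds for some $c$.

Taking $\Lambda=\Lambda^*$ shows that \eqref{volterra} fails for every such $t$ if $s\in\Lambda^*$. Taking $\Lambda=\{s\}$ gives the converse.
\end{proof}

\begin{proof}[\bf Verification of Example \ref{ex}]
Theorem \ref{thm:leakset}(iii) applies with $\mathcal D=\{0\}$. Equation \eqref{RicS} with $\eps=0$ reads $\dot\Sigma=2t^{-\alpha}\Sigma-t^{-2\alpha}\Sigma^2$. Hence $\Sigma_r=0$ for $r>0$, and $\Sigma_{0+}=0$. Up to sign, the operator in \eqref{volterra} is
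$$v\mapsto t^{-\alpha}z,\qquad\dot z=t^{-\alpha}z+v,\quad z(r)=0.$$

Let $\alpha<1$. Then $t^{-\alpha}|z(t)|\le c\,t^{-1}\int_0^t|v|$, with $c$ independent of $r$. Hardy's inequality gives \eqref{volterra}, so $\Lambda^*=\emptyset$.

Let $\alpha\ge1$, and take $v=1_{(r,2r)}$. Then $z(2r)\ge r$, and $\dot z\ge z/t$ for $t\le1$. So $z(t)\ge t/2$ for $2r\le t\le1\wedge T$. Since $\|v\|_{L^2}\to0$ as $r\to0$, inequality \eqref{volterra} fails on every interval $[0,t]$. Thus $\Lambda^*=\{0\}$ and $\Sigma=0$. Here $P(t)=-\Theta(t)=(1+T-t)^{-1}$ and $\theta=0$. Therefore $u^*=\Theta X^*$, and
$$V(x)=V_{\rm full}(x)=\frac{x^2}{1+T}+\log(1+T).$$

Still for $\alpha\ge1$, consider the feedback $u=\vartheta X$ with a bounded deterministic gain $\vartheta$. Put
$$z(t)=\exp\Big(\int_0^t\vartheta(r)\,dr-\int_t^Tr^{-\alpha}dr\Big),\qquad w(t)=t^{-\alpha}z(t),\qquad\zeta=\int_0^Tw\,dW.$$
The function $w$ is bounded, $z(0+)=0$, and $\dot z=\vartheta z+w$. It follows that
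$$\E[\zeta X(t)]=z(t)>0\quad(t>0),\qquad\E[\zeta Y(t)]=\int_0^t(-z+r^\alpha w)\,dr=0.$$
So $\zeta$ is independent of $Y$, and $X(t)$ is not $\sY_t^u$-measurable for any $t>0$. With $\vartheta=\Theta$, this shows that $u^*$ is not admissible, so there is no optimal control. With $\vartheta=0$, it shows that $\Sigma_0(t)>0$ for $t>0$, so $V^0>V$.

Finally, let $\alpha=1$. Then $\E[W(t)Y^0(r)]=0$ for $r\le t$, so $\Sigma_0(t)=t$. Hence
$$V^0(0)=\log(1+T)+\int_0^T\frac{t\,dt}{(1+T-t)^2}=T.\qedhere$$
\end{proof}

\section{Concluding remarks}\label{sec:end}

For bounded deterministic coefficients and additive Brownian noise, we have described the closure of the admissible set with no nondegeneracy condition on the observation. Theorem \ref{thm:closure} does not involve the cost. Every functional that is continuous on $\cU$, including an indefinite quadratic one, therefore has the same infimum over $\cU_{ad}$ as over the fixed Hilbert space $\cU(\mathbb G)$.

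The controls responsible for a gap between $V$ and $V^0$ are not adapted to $\mathbb Y^0$. They lie outside the well-posed feedback class of \cite{GL}, so there is no conflict with the separation theorem proved there. A designer who regards such controls as unphysical can read Theorem \ref{thm:value}(iii) as the exact condition under which excluding them leaves the value unchanged.

Two parts of our description are not constructive. For general measurable coefficients, $\Lambda^*$ is characterized as the largest self-sustaining set, and we have direct tests only in the cases of Theorem \ref{thm:leakset}. When the infimum is not attained, the nearly optimal controls come from a category argument. We have not considered state- or control-dependent diffusion, for which \eqref{linear} fails.

\end{document}
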